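# Reflected Newton Steps in Large-Update Primal-Dual Methods for Linear and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the standard primal-dual Newton direction gives a large-update method for linear optimization (LO) with $O(\sqrt n\,\log n\,\log\frac n\varepsilon)$ iterations, provided that the direction is evaluated at the reflection of the previous iterate in the current one. The method starts from a well-centered strictly feasible point, uses a constant step size, and solves one unmodified Newton system per iteration. Without the reflection the known bound is $O(n\log\frac n\varepsilon)$. Our bound is uniform over the barrier update parameters $\frac12\le\theta\le1-e^{-\sqrt n}$. If $\log\frac n\varepsilon\le\sqrt n$, it also holds for $\theta=1$, that is, for affine scaling. For semidefinite optimization (SDO) we obtain $O(\sqrt n\,\log^{5/2}n\,\log\frac n\varepsilon)$ under the same assumptions, for the Nesterov–Todd, HKM and dual HKM directions.

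**Keywords:** Linear Optimization, Semidefinite Optimization, Interior Point Method, Large Update, Reflected Newton Step.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

Large-update interior point methods (IPMs) are the ones preferred in computation, yet their classical iteration bound is worse than that of small-update methods by a factor $\sqrt n$. The remedies known to us all alter the Newton equations. This paper removes the factor, up to a logarithm, and leaves the equations as they are.

We begin with the pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. Since $s$ determines $y$, we write $z=(x,s)$. The $\mu$-center is the strictly feasible point with $xs=\mu e$. The standard Newton direction towards it is the solution $F(z)=(\Delta x,\Delta s)$ of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{1}$$

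A large-update method replaces $\mu$ by $(1-\theta)\mu$, with $\theta$ bounded away from zero, and then takes damped steps $z_{t+1}=z_t+\alpha F(z_t)$. Its known bound is $O(n\log\frac n\varepsilon)$ [7, 15], and recent work still quotes this bound for classical long-step methods [17].

Peng, Roos and Terlaky [12] strengthened the centering term in (1) and obtained $O(n^{2/3}\log\frac n\varepsilon)$. Their idea led to self-regular and kernel-function methods, which reach $O(\sqrt n\log n\log\frac n\varepsilon)$ for fixed $\theta$ [2, 13]. These bounds grow like a power of $1/(1-\theta)$. For example, $\theta=1-1/\sqrt n$ gives $O(n\log\frac n\varepsilon)$ in [12]. Ai and Zhang [1] reach $O(\sqrt n\log\frac n\varepsilon)$ by weighting the positive and negative parts of the right-hand side differently; see [8] for SDO. Higher-order methods [6, 10] approach the exponent $\frac12$ by solving a growing number of auxiliary systems in each iteration.

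In their concluding section, the authors of [12] asked whether another proximity could improve the complexity of the standard Newton method. They also asked whether symmetrizations other than that of Nesterov and Todd (NT) admit similar algorithms. We address both questions with the iteration
$$\hat z_t=2z_t-z_{t-1},\qquad z_{t+1}=z_t+\alpha F(\hat z_t). \tag{2}$$

Our main result is the following (Theorems 3.8 and 4.4). Suppose that the starting point is strictly feasible with $x^0s^0\ge\frac12e$ and $(x^0)^Ts^0\le2n$, and that
$$0<\varepsilon<1,\qquad \tfrac12\le\theta\le1,\qquad \min\Big\{\log\frac1{1-\theta},\ \log\frac n\varepsilon\Big\}\le\sqrt n. \tag{3}$$
Then the large-update method based on (2) reaches duality gap $\varepsilon$ after $O(\sqrt n\log n\log\frac n\varepsilon)$ solutions of (1), with an absolute implied constant. For SDO the factor $\log n$ becomes $\log^{5/2}n$, both for NT and for the Helmberg–Kojima–Monteiro (HKM) directions. The classical long-step bounds for these directions have the factors $n$ and $n^{3/2}$, respectively [11].

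The improvement concerns methods that solve only the standard system with a large-update target. We do not go below the small-update bound $O(\sqrt n\log\frac n\varepsilon)$, and we prove nothing new about the iteration without reflection.

To see what the reflection does, put $\nabla x_t=x_t-x_{t-1}$. From (1) and (2),
$$x_{t+1}s_{t+1}=x_ts_t+\alpha(\mu e-\hat x_t\hat s_t)-\nabla x_t\nabla s_t+\nabla^2x_{t+1}\nabla^2s_{t+1}.$$
In a plain Newton step the product of the displacements enters with a plus sign, and its large negative entries push the iterate towards the boundary. Here the sign is reversed, and the only new error is a product of second differences. For step sizes near $1/\sqrt n$ this error may exceed the gain in a single step. We prove that over any run of steps it exceeds the accumulated gain by at most a small constant, in every coordinate. The proof uses the analyticity of $F$ and differences of order about $\log n$, although the algorithm stores only two points.

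Several ingredients are borrowed.

- Recurrence (2) is the method of Popov [14] for saddle point problems, in the reflected form of Malitsky [9]. We do not assume that $F$ is a monotone operator.
- Deriving exponentially small errors from analyticity is a standard idea in backward error analysis [3].
- Proposition 2.2 is a discrete version of a classical inequality between derivatives [4].
- The use of a convex proximity built from negative powers of $xs$ comes from [12].

Section 2 contains two results on sequences. Section 3 presents and analyzes the method for LO, Section 4 treats SDO, and Section 5 lists some remaining questions.

As for notation, products and quotients of vectors are taken componentwise, $e$ is the all-one vector (except as the base of an exponential), and $\|\cdot\|$ is the Euclidean or Frobenius norm, also for complex arguments. For positive $z=(x,s)$ and $H=(H_x,H_s)$ we put
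$$\Gamma(z)=x^Ts,\qquad \lambda(z)=\min_i x_is_i,\qquad \|H\|_z^2=\|H_x/x\|^2+\|H_s/s\|^2 .$$
If $H$ is real and $r=\|H\|_z<1$, then
$$z+H\ge(1-r)z,\qquad \|\cdot\|_{z+H}\le\frac{\|\cdot\|_z}{1-r},\qquad \lambda(z+H)\ge(1-r)^2\lambda(z). \tag{4}$$

## 2 Technical Results

The first result says that the high differences along an orbit of (2) are geometrically small.

**Lemma 2.1** *Let $\mathcal B$ be the closed ball of radius $r$ about $z_0$ in a finite-dimensional complex normed space. Let $F$ and $G$ be holomorphic near $\mathcal B$, where $F$ takes values in the same space, and suppose that $\|F\|\le M$ and $\|G\|\le\kappa$ on $\mathcal B$. Let (2) hold with $\|z_0-z_{-1}\|\le\alpha M$. If $k\ge1$ and*
$$0<\alpha\le\alpha_0:=\frac r{(2k+1)M},$$
*then the sequence $g_t=G(\hat z_t)$ satisfies*
$$\|\nabla^jg_{2k}\|\le\kappa\,(2\alpha/\alpha_0)^j,\qquad 0\le j\le k .$$

**Proof:** Fix $u_{-1}=(z_0-z_{-1})/\alpha$. For complex $\zeta$ with $|\zeta|\le\alpha_0$ and for $0\le t\le2k$, define
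$$\hat z_t(\zeta)=z_0+\zeta\Big(\sum_{i=0}^{t-1}u_i(\zeta)+u_{t-1}(\zeta)\Big),\qquad u_t(\zeta)=F(\hat z_t(\zeta)).$$
By induction, $\|\hat z_t(\zeta)-z_0\|\le(t+1)M|\zeta|\le r$. So these functions are well defined and holomorphic, and $\zeta=\alpha$ gives the actual orbit.

Write $\hat z_t(\zeta)=\sum_l a_l(t)\zeta^l$. We claim that on the range $l\le t\le2k$ the coefficient $a_l(t)$ is a polynomial in $t$ of degree at most $l$. This is clear for $l=0$. Assume it for all orders up to $l$.

The coefficient of $\zeta^l$ in $F(\hat z_t(\zeta))$ is a sum of fixed multilinear maps applied to $a_{l_1}(t),\dots,a_{l_\nu}(t)$, where $l_1+\dots+l_\nu=l$. Hence it is a polynomial of degree at most $l$ for $t\ge l$. Summation over $i<t$ raises the degree by at most one, because the terms with $i<l$ only add a constant. The term $u_{t-1}$ contributes a polynomial as soon as $t\ge l+1$. This proves the claim for $l+1$.

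The same multilinear expansion shows that the coefficient of $\zeta^l$ in $G(\hat z_t(\zeta))$ is a polynomial of degree at most $l$ for $t\ge l$. The $j$-th difference at $t=2k$ involves only times $t\ge k\ge j$, so it annihilates all coefficients with $l<j$. As a function of $\zeta$, this difference therefore vanishes to order $j$ at the origin. It is bounded by $2^j\kappa$ for $|\zeta|\le\alpha_0$, and the Schwarz lemma finishes the proof. □

The next result converts such bounds into an inequality for the first difference. Its additive term does not grow with the length of the interval.

**Proposition 2.2** *Let $k\ge2$ and $0<q\le1$, and let $\mathcal I$ be an interval of at most $4^k$ integers. For a sequence $f$ in a Euclidean space put $|f|=(\sum_{t\in\mathcal I}\|f_t\|^2)^{1/2}$. If $\|\nabla^jg_t\|\le\kappa q^j$ for all $t\in\mathcal I$ and $0\le j\le k$, then*
$$|\nabla g|\le2q\,|g|+9\kappa .$$

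**Proof:** Let $\mathcal I=[t_0,t_1]$ and $N_j=|\nabla^jg|$. For $1\le j<k$ and $f=\nabla^{j-1}g$, summation by parts gives
$$\sum_{t=t_0+1}^{t_1}\|\nabla f_t\|^2=\langle f_{t_1},\nabla f_{t_1}\rangle-\langle f_{t_0},\nabla f_{t_0}\rangle-\sum_{t=t_0+1}^{t_1}\langle f_{t-1},\nabla^2f_t\rangle .$$
Adding the term $t=t_0$, we get $N_j^2\le N_{j-1}N_{j+1}+3\kappa^2q^{2j-1}$. The numbers $a_j=N_j/(2q)^j$ thus satisfy
$$a_j\le\tfrac12(a_{j-1}+a_{j+1})+\kappa\sqrt{3/q}\;2^{-j}.$$
It follows that every increment $a_{j+1}-a_j$, $0\le j<k$, is at least
$$D:=a_1-a_0-2\kappa\sqrt{3/q}.$$
Hence $kD\le a_k$. The bound on the length of $\mathcal I$ gives $a_k\le\kappa$, so $D\le\kappa$. Multiplying by $2q$ yields $N_1\le2qN_0+2q\kappa+4\sqrt{3q}\,\kappa$, which implies the statement. □

## 3 The Reflected Newton Method for LO and Its Complexity

After stating the algorithm, we bound the search direction on a complex neighborhood of the iterate. We then estimate the change of the proximity over a run of steps and derive the iteration bound.

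### 3.1 The algorithm

A starting point of the required kind is provided, for instance, by the self-dual embedding [15].

**Large-Update Reflected Newton Algorithm**

```
Input: ε and θ satisfying (3); a step size α;
       a strictly feasible z⁰ with λ(z⁰) ≥ 1/2 and Γ(z⁰) ≤ 2n.
begin
  z := z⁰;  μ := 1;
  while Γ(z) > ε do
    μ := (1 − θ)μ;  z⁻ := z;
    while Γ(z) > max{2nμ, ε} do
      ẑ := 2z − z⁻;
      solve system (1) at ẑ, obtaining F(ẑ);
      z⁻ := z;  z := z + αF(ẑ)
    end
  end
end
```

We study one inner loop at a time. The barrier parameter is $\mu_0$ before the update and $\mu=(1-\theta)\mu_0$ after it. The iterates are $z_{-1}=z_0,z_1,z_2,\dots$, and we write $u_t=F(\hat z_t)$ and $u_{-1}=0$. All points $z_t$ and $\hat z_t$ satisfy the linear constraints.

### 3.2 Size of the search direction and feasibility of the steps

Put $M=10\sqrt n$ and $\beta=\alpha M$, and define the wide neighborhood
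$$\mathcal N=\{z\text{ strictly feasible}:\ \Gamma(z)\le24n\lambda(z),\ \ \mu\le4\lambda(z)\}.$$

**Lemma 3.1** *Let $z\in\mathcal N$. Then $F$ extends holomorphically to a neighborhood of the complex ball $\{z+K:\|K\|_z\le\frac1{32}\}$, and $\|F(z+K)\|_z\le M$ on this ball.*

**Proof:** Write $z+K=(x(e+\xi),s(e+\eta))$, $v=\sqrt{xs}$, $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The first two equations of (1) say that $d_x$ and $d_s$ lie in the complexifications of two orthogonal complementary real subspaces. So they are the orthogonal projections of $d=d_x+d_s$. The third equation at $z+K$ becomes
$$d+\eta d_x+\xi d_s=\mu v^{-1}-v(e+\xi)(e+\eta).$$
We have $\|\eta d_x+\xi d_s\|\le\|d\|/16$. The system is therefore nonsingular, and its solution is holomorphic in $K$.

Because $z\in\mathcal N$, the right-hand side has norm at most
$$\Big(4+\big(\tfrac{33}{32}\big)^2\sqrt{24}\Big)\sqrt{n\lambda(z)}\le9.3\sqrt{n\lambda(z)} .$$
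Hence $\|F(z+K)\|_z\le\|d\|/\sqrt{\lambda(z)}\le\frac{16}{15}\cdot9.3\sqrt n\le M$. □

**Lemma 3.2** *Let $\beta\le\frac18$ and $\hat z_0,\dots,\hat z_\tau\in\mathcal N$. For $0\le t\le\tau$ we have*
$$\|u_t\|_{\hat z_t}\le M,\qquad \|u_{t-1}\|_{\hat z_t}\le2M.$$
*The points $z_t$, $z_{t+1}$ and $\hat z_{t+1}$ are strictly feasible, and their distances from $\hat z_t$ in the norm $\|\cdot\|_{\hat z_t}$ are at most $2\beta$, $3\beta$ and $4\beta$, respectively.*

**Proof:** The first bound is Lemma 3.1, and the second is trivial for $t=0$. If both hold at time $t$, the distance bounds follow from
$$z_t-\hat z_t=-\alpha u_{t-1},\qquad z_{t+1}-\hat z_t=\alpha(u_t-u_{t-1}),\qquad \hat z_{t+1}-\hat z_t=\alpha(2u_t-u_{t-1}). \tag{5}$$
Since $4\beta\le\frac12$, (4) gives positivity and $\|u_t\|_{\hat z_{t+1}}\le2M$, which continues the induction. □

### 3.3 Estimate of the proximity after a run of steps

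We isolate the properties of the proximity that the proof uses, so that it also covers SDO. Below, $C_0$ is an absolute constant, chosen large enough for Lemmas 3.4 and 4.3.

**Definition 3.3** *A smooth function $\Psi$ of positive pairs $z$ is an admissible proximity of order $p\ge1$ if there are linear maps $W(z)$ into a fixed Euclidean space such that the following hold at every positive $z$.*

**(P1)** *For real $H$, $\ \|W(z)H\|^2\le\Psi''(z)[H,H]\le3p\,\|W(z)H\|^2$.*

**(P2)** *$W$ extends holomorphically to a neighborhood of the complex ball $\{z+K:\|K\|_z\le\frac1{32p}\}$. For such $K$ and all complex $H$, we have $\|W(z)H\|\le\|H\|_z$ and*
$$\|(W(z+K)-W(z))H\|\le C_0\,p\,\big(\|K\|_z\|W(z)H\|+\|H\|_z\|W(z)K\|\big).$$

**(P3)** *$\Psi'(z)[F(z)]\le1-\mu e^{\Psi(z)}$.*

**(P4)** *For real $H$ with $\|H\|_z<1$, $\ e^{-\Psi(z+H)}\ge(1-\|H\|_z)^2e^{-\Psi(z)}$.*

For LO we use one proximity for each coordinate.

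**Lemma 3.4** *Each function $\Psi_i(z)=-\log(x_is_i)$ is admissible of order $1$.*

**Proof:** Take $W(z)H=(H_{x,i}/x_i,\ H_{s,i}/s_i)$. Then $\Psi_i''(z)[H,H]=\|W(z)H\|^2$. Property (P2) follows from $|(1+\xi)^{-1}-1|\le2|\xi|$ for $|\xi|\le\frac12$. The last equation of (1) gives (P3) with equality, and (4) gives (P4). □

From now on we put $k=\lceil\log_2(9\sqrt n/\alpha)\rceil$, and we require $\alpha\le\frac14$ and
$$k\,p^{3/2}\beta\le c_0 . \tag{6}$$
Here $c_0>0$ is an absolute constant, small enough for the finitely many numerical inequalities used below.

**Theorem 3.5** *Let $\Psi$ be admissible of order $p$ and let (6) hold. Suppose that $\hat z_0,\dots,\hat z_\tau\in\mathcal N$ and $\tau+1\le9\sqrt n/\alpha$. Then, for $0\le t_0\le\tau$,*
$$\Psi(z_{\tau+1})-\Psi(z_{t_0})\le\frac1{10}+\alpha\sum_{t=t_0}^{\tau}\big(1-\mu e^{\Psi(\hat z_t)}\big).$$

**Proof:** Define
$$g_t=W(\hat z_t)u_t,\qquad h_t=W(\hat z_t)u_{t-1}.$$
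By (P2) and Lemma 3.2, $\|g_t\|\le M$ and $\|h_t\|\le2M$.

*A single step.* Let $R(z;H)=\Psi(z+H)-\Psi(z)-\Psi'(z)[H]$, where $H$ is real and $\|H\|_z\le3\beta$. For $0\le\sigma\le1$, (P2) with $K=\sigma H$ gives
$$\|W(z+\sigma H)H-W(z)H\|\le6C_0p\beta\,\|W(z)H\|\le\tfrac14\|W(z)H\|.$$
Taylor's formula with integral remainder and (P1) now yield
$$\tfrac14\|W(z)H\|^2\le R(z;H)\le3p\,\|W(z)H\|^2 .$$
We expand both $\Psi(z_{t+1})$ and $\Psi(z_t)$ about $\hat z_t$. By (5) and (P3),
$$\begin{aligned}\Psi(z_{t+1})-\Psi(z_t)&=\alpha\Psi'(\hat z_t)[u_t]+R\big(\hat z_t;\alpha(u_t-u_{t-1})\big)-R(\hat z_t;-\alpha u_{t-1})\\ &\le\alpha\big(1-\mu e^{\Psi(\hat z_t)}\big)+\alpha^2\big(3p\|g_t-h_t\|^2-\tfrac14\|h_t\|^2\big).\end{aligned} \tag{7}$$

It remains to sum the terms with the factor $\alpha^2$. The indices $t<2k$ contribute at most $54kp\beta^2$. Let $\mathcal I=[\max\{t_0,2k\},\tau]$, which we may assume to be nonempty, and let $|\cdot|$ be as in Proposition 2.2.

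*Smoothness of $g$.* Fix $t\in\mathcal I$. We apply Lemma 2.1 to the orbit starting at time $t-2k$, with the norm $\|\cdot\|_{\hat z_{t-2k}}$, the radius $r=\frac1{64p}$, the bound $2M$ in place of $M$, and $G(z)=W(z)F(z)$.

Since $2\beta\le r$, the ball of that lemma lies within distance $\frac1{32p}$ of $\hat z_{t-2k}$. There Lemma 3.1 and (P2) give $\|G\|\le\kappa:=(1+C_0/16)M$. We conclude that
$$\|\nabla^jg_t\|\le\kappa q^j\quad(0\le j\le k),\qquad q:=256(2k+1)p\beta\le1 .$$
The interval $\mathcal I$ has at most $2^k$ elements, so Proposition 2.2 gives
$$|\nabla g|\le2q|g|+9\kappa. \tag{8}$$

*Comparison of $g$ and $h$.* Put $f_t=h_t-g_{t-1}$. Apply (P2) at $\hat z_{t-1}$, with $H=u_{t-1}$ and $K=\alpha(2u_{t-1}-u_{t-2})$. This gives
$$\|f_t\|\le\eta\,(\|g_{t-1}\|+\|h_{t-1}\|),\qquad \eta:=6C_0p\beta\le\tfrac14 .$$
A shift of the index by one changes $|g|$ by at most $M$ and $|h|$ by at most $2M$. Hence $|f|\le\eta(|g|+|h|+3M)$ and $|g|\le|h|+|f|+M$. These two inequalities imply
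$$|f|\le3\eta(|h|+2M),\qquad |g|\le2|h|+3M .$$
Since $g-h=\nabla g-f$, inequality (8) yields
$$|g-h|\le(4q+3\eta)|h|+C_1M$$
with an absolute constant $C_1$. By (6) we have $6p(4q+3\eta)^2\le\frac14$. Therefore
$$3p\,|g-h|^2-\tfrac14|h|^2\le6pC_1^2M^2 .$$
The terms of (7) with the factor $\alpha^2$ thus add up to at most $(54k+6C_1^2)p\beta^2$. By (6) this is at most $\frac1{10}$. □

### 3.4 The iteration bound

We first follow the duality gap.

**Lemma 3.6** *Let $\alpha\le\frac14$. Suppose that the inner loop takes steps at times $0,\dots,t$, and that the corresponding reflected points are positive. Then*
$$\Gamma(z_{t+1})\le\big(1-\tfrac\alpha4\big)\Gamma(z_t),\qquad \Gamma(\hat z_{t+1})\le n\mu+(1-\alpha+2\alpha^2)^{t+1}\,\Gamma(z_0).$$

**Proof:** On the feasible set $\Gamma$ equals the affine function $c^Tx-b^Ty$. Put $E_t=\Gamma(z_t)-n\mu$. Summing the last equation of (1) over the coordinates gives
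$$E_{t+1}=E_t-\alpha(2E_t-E_{t-1}),\qquad E_{-1}=E_0>0 .$$
If $0<E_t\le E_{t-1}\le E_t/(1-\alpha)$, then $(1-2\alpha)E_t\le2E_t-E_{t-1}\le E_t$. By induction,
$$(1-\alpha)E_t\le E_{t+1}\le(1-\alpha+2\alpha^2)E_t .$$
A step is taken only if $E_t>\frac12\Gamma(z_t)$, and the first claim follows. The second follows from $\Gamma(\hat z_{t+1})=n\mu+2E_{t+1}-E_t\le n\mu+E_{t+1}$. □

Let $\omega(z)=\min_ie^{-\Psi_i(z)}$. For LO this is just $\lambda(z)$. With a view to Section 4, the next proof uses only the inequality $\lambda(z)\ge\frac12\omega(z)$.

**Lemma 3.7** *Let (3) and (6) hold. Suppose that an inner loop starts with $\omega(z_0)\ge\frac12\mu_0$ and $\Gamma(z_0)\le2n\mu_0$, where $\mu_0\le1$. Then all its reflected points belong to $\mathcal N$, and all its iterates are strictly feasible and satisfy $\omega(z_t)\ge\frac45\mu$.*

**Proof:** A step at time $t$ requires $\Gamma(z_t)>\max\{2n\mu,\varepsilon\}$. By Lemma 3.6 and (3), this forces $\alpha t/4\le\sqrt n+\log2$. Thus $t+1\le9\sqrt n/\alpha$.

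The assertions hold at time $0$, because $\mu\le\frac12\mu_0$. Suppose that $\hat z_0,\dots,\hat z_\tau\in\mathcal N$ and that a step is taken at time $\tau$. We show that
$$\omega(z_{\tau+1})\ge\tfrac45\nu,\qquad \nu:=\max\big\{\mu,\ \tfrac12\mu_0e^{-\alpha(\tau+1)}\big\}. \tag{9}$$

Fix one of the proximities and call it $\Psi$. Theorem 3.5 with $t_0=0$ gives
$$e^{-\Psi(z_{\tau+1})}\ge e^{-1/10}\cdot\tfrac12\mu_0e^{-\alpha(\tau+1)}.$$
For the comparison with $\mu$ we distinguish two cases.

- Suppose that $e^{-\Psi(\hat z_t)}\le\mu$ for all $t\le\tau$. Then the sum in Theorem 3.5 with $t_0=0$ is nonpositive, so $e^{-\Psi(z_{\tau+1})}\ge e^{-1/10}\mu$.
- Otherwise let $t_0\le\tau$ be the last index with $e^{-\Psi(\hat z_{t_0})}>\mu$. The sum starting at $t_0$ is at most $\alpha$. By (P4) and Lemma 3.2,
$$e^{-\Psi(z_{\tau+1})}\ge e^{-\alpha-1/10}(1-2\beta)^2\mu\ge\tfrac45\mu .$$

This proves (9).

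Next, $\hat z_{\tau+1}=z_{\tau+1}+\alpha u_\tau$, and $\|\alpha u_\tau\|_{z_{\tau+1}}\le2\beta$ by Lemma 3.2 and (4). Hence
$$\lambda(\hat z_{\tau+1})\ge(1-2\beta)^2\cdot\tfrac25\nu\ge\tfrac14\nu .$$
Lemma 3.6 gives
$$\Gamma(\hat z_{\tau+1})\le n\nu+4n\nu\,e^{18\alpha\sqrt n}\le6n\nu .$$
So $\hat z_{\tau+1}\in\mathcal N$, and the induction is complete. □

**Theorem 3.8** *There is an absolute constant $c_1>0$ with the following property. Let $z^0$ be strictly feasible with $\lambda(z^0)\ge\frac12$ and $\Gamma(z^0)\le2n$, let (3) hold, and let*
$$0<\alpha\le\bar\alpha:=\frac{c_1}{\sqrt n\,\log n}.$$
*Then the algorithm is well defined. It returns a strictly feasible point with $x^Ts\le\varepsilon$ after solving at most*
$$\Big\lceil\frac4\alpha\log\frac{2n}\varepsilon\Big\rceil$$
*Newton systems. For $\alpha=\bar\alpha$ this number is $O(\sqrt n\,\log n\,\log\frac n\varepsilon)$, uniformly in $\theta$.*

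**Proof:** Put $a=\alpha\sqrt n$. Then $k\beta\le10a\,(1+\log_2(9n/a))$. The right-hand side increases with $a\in(0,1]$. At $a=c_1/\log n$ it tends to zero with $c_1$, uniformly in $n\ge2$. So (6) holds with $p=1$ if $c_1$ is small.

The hypotheses of Lemma 3.7 hold for the first inner loop. Every inner loop ends either with $\Gamma\le\varepsilon$, or with $\Gamma\le2n\mu$ and $\omega\ge\frac45\mu$. In the second case the hypotheses hold for the next loop.

Each update at least halves $\mu$, so there are finitely many loops. By Lemma 3.6, every step multiplies the gap by at most $1-\alpha/4$. The initial gap is at most $2n$, and the bound follows. □

For $\theta=1$ we have $\mu=0$, and $F$ is the primal-dual affine scaling direction. The theorem then says that accuracy $\varepsilon\ge ne^{-\sqrt n}$ is reached within the stated bound without any centering term.

**Remark 3.9** *The constant $c_1$ need not be known, and longer steps can be used when the problem permits them. Suppose that $\log\frac1{1-\theta}\le\sqrt n$. After each update, run the inner loop from the same point with $\alpha=\frac14,\frac18,\dots$. Accept the first run in which all points are positive and the last iterate satisfies $\lambda\ge\frac12\mu$. By Lemma 3.7 the accepted value satisfies $\alpha\ge\bar\alpha/2$. By Lemma 3.6 all the runs together use $O(\alpha^{-1}\log\frac1{1-\theta})$ Newton systems.*

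## 4 The Reflected Newton Method for Semidefinite Optimization

Consider the pair
$$\min\{\mathbf{Tr}(CX):\mathbf{Tr}(A_iX)=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$
with symmetric $n\times n$ data and linearly independent $A_1,\dots,A_m$. For $z=(X,S)$, the direction $F(z)=(\Delta X,\Delta S)$ solves
$$\mathbf{Tr}(A_i\Delta X)=0,\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad \Delta X+\mathcal H(\Delta S)=\mu S^{-1}-X. \tag{10}$$

The NT direction has $\mathcal H(Z)=PZP$, where $P\succ0$ and $PSP=X$ [16]. The HKM direction has $\mathcal H(Z)=\frac12(XZS^{-1}+S^{-1}ZX)$ [11]. The dual HKM direction arises by exchanging the roles of $X$ and $S$. Our arguments use the linear constraints only through a pair of orthogonal complementary subspaces, so they cover this direction by symmetry.

The algorithm and the set $\mathcal N$ are those of Section 3, with
$$\Gamma(z)=\mathbf{Tr}(XS),\qquad \lambda(z)=\lambda_{\min}(XS),$$
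$$\|H\|_z^2=\|X^{-1/2}H_XX^{-1/2}\|^2+\|S^{-1/2}H_SS^{-1/2}\|^2 .$$
The relations (4) remain true in the semidefinite order. By the minimax principle, the last of them holds for every ordered eigenvalue of $XS$.

Given $z$, choose a real nonsingular $D$ such that $D^{-1}XD^{-T}=D^TSD=V=\mathrm{diag}(v)$. The system (10) and the local norm are invariant under this change of variables, and the $v_i^2$ are the eigenvalues of $XS$. In the new variables $\mathcal H$ multiplies the entry $(i,j)$ by
$$\chi_{ij}=1\quad\text{(NT)},\qquad \chi_{ij}=\tfrac12\Big(\frac{v_i}{v_j}+\frac{v_j}{v_i}\Big)\quad\text{(HKM)}.$$
In both cases the scaled direction satisfies
$$\Delta X_{ii}+\Delta S_{ii}=\mu/v_i-v_i . \tag{11}$$
Thus $\mathbf{Tr}(S\Delta X+X\Delta S)=n\mu-\Gamma(z)$, and Lemma 3.6 remains valid.

**Lemma 4.1** *Lemma 3.1 holds for the NT and HKM directions, with $K$ ranging over pairs of complex symmetric matrices.*

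**Proof:** We may assume that $X=S=V$. Call $B'$ an $r$-perturbation of $B\succ0$ if $B^{-1/2}(B'-B)B^{-1/2}$ has spectral norm at most $r$. By the Cauchy–Schwarz inequality, this relation is preserved under positive linear combinations. Inversion turns it into an $\frac r{1-r}$-perturbation.

Let $(X',S')=z+K$. Then $X'^{-1}$ and $S'^{-1}$ are $\frac1{31}$-perturbations of $X^{-1}$ and $S^{-1}$. Simultaneous diagonalization shows that
$$P=\frac1\pi\int_0^1\big(\sigma X^{-1}+(1-\sigma)S\big)^{-1}\frac{d\sigma}{\sqrt{\sigma(1-\sigma)}} .$$
This formula extends $P$ holomorphically, and $P'$ is a $\frac1{30}$-perturbation of $P$.

For symmetric $Z$, the form $\langle Z,\mathcal HZ\rangle$ equals $\|P^{1/2}ZP^{1/2}\|^2$ for NT and $\|X^{1/2}ZS^{-1/2}\|^2$ for HKM. Therefore, in both cases, the operator
$$\mathcal E=\mathcal H^{-1/2}(\mathcal H'-\mathcal H)\mathcal H^{-1/2}$$
has norm at most $(31/30)^2-1<0.07$.

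The matrices $d_x=\mathcal H^{-1/2}\Delta X$ and $d_s=\mathcal H^{1/2}\Delta S$ are complementary orthogonal projections of $d=d_x+d_s$. The last equation of (10) at $z+K$ reads
$$d+\mathcal Ed_s=\mathcal H^{-1/2}(\mu S'^{-1}-X').$$
This system is nonsingular, so its solution is holomorphic in $K$. Since $\chi_{ij}\ge1$ and $z\in\mathcal N$, the right-hand side has norm at most
$$\tfrac{32}{31}\mu\|V^{-1}\|+\tfrac{33}{32}\|V\|\le9.3\sqrt{n\lambda(z)}.$$
Hence $\|d\|\le10\sqrt{n\lambda(z)}$. Finally, both $\chi_{ij}/(v_iv_j)$ and $1/(\chi_{ij}v_iv_j)$ are at most $1/\lambda(z)$. So $\|F(z+K)\|_z\le\|d\|/\sqrt{\lambda(z)}\le M$. □

Individual eigenvalues are not smooth functions, so we replace the $n$ proximities of Section 3 by a single one. Let $p$ be the smallest even integer with $p\ge\log_2n$, and define
$$\Phi(z)=\mathbf{Tr}\,(XS)^{-p},\qquad \Psi(z)=\frac1p\log\frac{\Phi(z)}n,\qquad \omega(z)=e^{-\Psi(z)} .$$
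Thus $\omega$ is a power mean of the eigenvalues of $XS$. It satisfies (P4), and
$$\lambda(z)\le\omega(z)\le2\lambda(z). \tag{12}$$
Joint convexity of trace functions of this type is known [5]. We need a quantitative form, which we prove directly.

With the Cholesky factorizations $X=L_XL_X^T$ and $S=L_SL_S^T$, put
$$W(z)H=\Phi(z)^{-1/2}\Big(L_X^{-1}(XS)^{-p/2}H_XL_X^{-T},\ \ L_S^{-1}(SX)^{-p/2}H_SL_S^{-T}\Big).$$
Let $U=V^{-1}$ and $J=DV^{1/2}$. We call
$$Y=J^{-1}H_XJ^{-T},\qquad Z=UJ^TH_SJU$$
the relative components of $H$. They satisfy $\|H\|_z^2=\|Y\|^2+\|Z\|^2$ and
$$\big((X+H_X)(S+H_S)\big)^{-1}=J\,U(I+Z)^{-1}U(I+Y)^{-1}J^{-1}. \tag{13}$$

Since $X=JJ^T$, we have $L_X=JQ$ with $Q$ orthogonal. The first component of $W(z)H$ is then $\Phi^{-1/2}Q^TU^pYQ$, and the second is analogous. Hence
$$\|W(z)H\|^2=\frac{\|U^pY\|^2+\|U^pZ\|^2}{\Phi(z)}\le\|H\|_z^2 . \tag{14}$$

**Lemma 4.2** *The function $\Psi$ satisfies (P1) and (P3).*

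**Proof:** By (13),
$$\Phi(z+\sigma H)=\mathbf{Tr}\big(U(I+\sigma Z)^{-1}U(I+\sigma Y)^{-1}\big)^p.$$
The first derivative at $\sigma=0$ is
$$\Phi'=-p\sum_iv_i^{-2p}(Y_{ii}+Z_{ii}).$$
For $H=F(z)$, equation (11) gives $Y_{ii}+Z_{ii}=\mu v_i^{-2}-1$. By the power mean inequality,
$$\Psi'(z)[F(z)]=1-\mu\,\frac{\sum_iv_i^{-2p-2}}{\sum_iv_i^{-2p}}\le1-\mu\,(\Phi/n)^{1/p}.$$
This is (P3).

For a fixed pair $(i,j)$ put $w_l=v_i^{-l}v_j^{-(2p-l)}$, and define
$$a_{ij}=\sum_{l\text{ odd}}\tfrac12(w_{l-1}+w_{l+1}),\qquad b_{ij}=\sum_{l\text{ odd}}w_l,$$
where the sums run over $0<l<2p$. Convexity of $l\mapsto w_l$ gives
$$b_{ij}\le a_{ij}\le\tfrac p2\big(v_i^{-2p}+v_j^{-2p}\big),\qquad a_{ii}=b_{ii}=p\,v_i^{-2p}.$$
Let $N=\|U^pY\|^2+\|U^pZ\|^2$. Expanding the $2p$ inverses to second order, we obtain
$$\frac{\Phi''}p=N+\sum_{i,j}\Big[a_{ij}(Y_{ij}^2+Z_{ij}^2)+2b_{ij}Y_{ij}Z_{ij}\Big].$$
Each bracket is nonnegative, and their sum is at most $2pN$. By the Cauchy–Schwarz inequality, the diagonal brackets alone add up to
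$$p\sum_iv_i^{-2p}(Y_{ii}+Z_{ii})^2\ge\frac{(\Phi')^2}{p\,\Phi}.$$
Since $\Psi''=\Phi''/(p\Phi)-(\Phi')^2/(p\Phi^2)$, we get $N/\Phi\le\Psi''\le(2p+1)N/\Phi$. Together with (14), this proves (P1). □

**Lemma 4.3** *The map $W$ satisfies (P2) with an absolute constant $C_0$.*

**Proof:** By symmetry it suffices to treat the first component. Let $K$ have relative components $Y',Z'$, and let $r=\|K\|_z\le\frac1{32p}$. Put
$$\Pi=\big(U(I+Z')^{-1}U(I+Y')^{-1}\big)^{p/2}.$$
Write the Cholesky factor of $X+K_X$ as $L_X(I+T)$. By (13), $\Phi(z+K)=\mathbf{Tr}\,\Pi^2$, and the first component of $W(z+K)H$ is
$$\Phi(z+K)^{-1/2}\,(I+T)^{-1}Q^T\,\Pi Y\,Q\,(I+T)^{-T}. \tag{15}$$
We examine the factors in turn.

*The matrix $T$.* Let $\Lambda$ take the lower triangle of a symmetric matrix and halve its diagonal. Then $\Lambda$ has norm at most $1/\sqrt2$, and
$$T=\Lambda(Q^TY'Q-TT^T).$$
The right-hand side is a contraction of the ball $\|T\|\le r$ into itself, also for complex $K$. Iterating from $T=0$ shows that $T$ is holomorphic in $K$ and that $\|T\|\le r$.

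*The scalar factor.* Expand the $2p$ inverses in $\mathbf{Tr}\,\Pi^2$ in Neumann series. There are at most $(2p)^j$ terms of degree $j$ in $Y',Z'$, and each has modulus at most $r^j\Phi(z)$. Hence
$$|\Phi(z+K)/\Phi(z)-1|\le4pr\le\tfrac18,$$
and the principal square root is holomorphic.

*The matrix $\Pi Y$.* The same expansion writes $(\Pi-U^p)Y$ as a sum, over $j\ge1$, of at most $p^j$ terms
$$\pm\,U^{l_1}B_1U^{l_2}B_2\cdots U^{l_{j+1}}B_{j+1},\qquad l_1+\dots+l_{j+1}=p .$$
Here $B_1,\dots,B_j\in\{Y',Z'\}$ and $B_{j+1}=Y$. In each entry of such a term, take absolute values and use
$$\prod_\nu v_{i_\nu}^{-l_\nu}\le\sum_\nu\frac{l_\nu}p\,v_{i_\nu}^{-p},$$
where $i_\nu$ is the row index of $B_\nu$. The Frobenius norm is submultiplicative and depends only on the moduli of the entries. So the term has norm at most
$$\max_\nu\ \|U^pB_\nu\|\prod_{\nu'\ne\nu}\|B_{\nu'}\|.$$
Using (14) and $\sum_{j\ge1}p^jr^{j-1}\le2p$, we find
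$$\Phi(z)^{-1/2}\|(\Pi-U^p)Y\|\le2p\,\big(r\|W(z)H\|+\|H\|_z\|W(z)K\|\big).$$

The remaining factors in (15) differ from their values at $K=0$ by relative amounts $O(pr)$. This proves the inequality in (P2). All the series and the fixed-point iteration converge on a slightly larger ball, which gives the holomorphic extension. □

**Theorem 4.4** *There is an absolute constant $c_2>0$ with the following property. Let $(X^0,S^0)$ be strictly feasible with $\lambda_{\min}(X^0S^0)\ge\frac12$ and $\mathbf{Tr}(X^0S^0)\le2n$. Let (3) hold, and put*
$$\alpha=\frac{c_2}{\sqrt n\,\log^{5/2}n}.$$
*With the NT, HKM or dual HKM direction, the algorithm is well defined. It returns a strictly feasible pair with $\mathbf{Tr}(XS)\le\varepsilon$ after solving*
$$O\Big(\sqrt n\,\log^{5/2}n\,\log\frac n\varepsilon\Big)$$
*Newton systems, uniformly in $\theta$.*

**Proof:** By Lemmas 4.2 and 4.3, $\Psi$ is admissible of order $p=O(\log n)$. The argument at the start of the proof of Theorem 3.8 shows that (6) holds if $c_2$ is small.

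The proofs of Lemma 3.2 and Theorem 3.5 use only (4), Lemma 3.1 and admissibility. They apply with Lemma 4.1 in place of Lemma 3.1. We have already seen that Lemma 3.6 remains valid. The proof of Lemma 3.7 needs in addition $\lambda\ge\frac12\omega$, which is part of (12). By (12) we also have $\omega(z^0)\ge\frac12$. The count in the proof of Theorem 3.8 now gives the result. □

## 5 Concluding Remarks

Evaluating the standard Newton direction at a reflected point brings the large-update bound within logarithmic factors of the small-update bound. Under (3), the size of the update does not enter the bound, and in SDO the HKM directions obey the same bound as the NT direction.

Several questions remain. The first is whether the factor $\log n$ in Theorem 3.8 is necessary. It enters because differences of order $\log n$ are needed to control a run of polynomial length. The further factor $\log^{3/2}n$ for SDO comes from smoothing the smallest eigenvalue.

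The second concerns variable step sizes. Lemma 2.1 requires $\alpha$ to be constant during an inner loop, so our proof does not cover a ratio test at every step. We have not optimized the constants or made numerical tests. We also claim no saving in arithmetic over higher-order methods, which reuse one factorization for several systems.

Finally, the analysis uses the direction only through Lemma 3.1, property (P3) and the equation for the duality gap. It would be interesting to know which other symmetrizations, and which nonsymmetric cones, admit a proximity with the properties of Definition 3.3.
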